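# Finite-sample conditional coverage for all elliptical distributions, and its exact price

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal ellipsoids based on the Mahalanobis score can have the right conditional coverage for Gaussian data in the large-sample limit, but they lose it for general elliptical data. We construct a prediction region whose coverage, conditionally on the input, is at least $1-\alpha$ for every sample size and every elliptical density. The centre, the scatter matrix and the generator are all unknown, and no smoothness or moment is assumed. For regular distributions, the region approaches the oracle conditional ellipsoid at rate $n^{-1/2}$ when the output has dimension at least two. For a scalar output, it over-covers by $K\log n/\sqrt n$ to first order, with $K$ explicit. Matching lower bounds hold for all conditionally valid regions. The constant $K$ comes from the critical point of a multiplicative chaos.

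**Keywords** Conformal prediction, conditional coverage, elliptical distribution, Mahalanobis score, log-correlated field

## 1 Introduction

Conformal inference turns a predictor $\widehat f$ into a region containing the next residual $R=Y-\widehat f(X)\in\mathbb R^\ell$ with probability at least $1-\alpha$. This probability is an average over the input $X\in\mathbb R^k$. One would prefer a guarantee conditional on $X=x$. Without assumptions on the distribution, such a guarantee forces regions of infinite expected volume [1, 14, 21].

Henderson, Mazoyer and Gamboa [10] use the empirical Mahalanobis norm of $(X,R)$ to build a conformal ellipsoid $\mathcal F_\alpha^n$, and study its volume for elliptical data. Its limit has conditional coverage $1-\alpha$ in the Gaussian case, and they point out that this fails for general elliptical distributions. For Student data, for instance, the conditional spread is unbounded in $x$, while the limiting radius is constant.

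We ask whether this failure is due to the method or to the model. *Is ellipticity alone enough for conditional coverage at finite sample size, and at what cost?* The generator of an elliptical density is an arbitrary measurable function, so one might expect the impossibility theorem to persist. The following statement collects our answers, which are given precisely in Sections 3 and 4.

**Theorem 1.1.** *There is a region $\mathcal G^n_\alpha(x)$, depending only on $x$, $\alpha$ and $n$ i.i.d. observations, with the following properties.*

- *For every $n$, every elliptical density and every $x$ at which the conditional density exists,*
$$\mathbb P\big(R_{n+1}\in\mathcal G_\alpha^n(x)\mid X_{n+1}=x\big)\ge1-\alpha .$$
- *If $x$ is not the centre of $X$, the region converges to the oracle conditional ellipsoid.*
- *If moreover the distribution is regular (Gaussian, Student or Cauchy, for example), the error is of order $n^{-1/2}$ for $\ell\ge2$ and is equivalent to $K\log n/\sqrt n$ for $\ell=1$. No region with the first property has a better mean-square rate. For $\ell=1$, none achieves a constant $K'<K$ in all $L^s$ norms.*

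The rates do not depend on $k$. The constant $K$ carries a factor $\sqrt D$, where $D$ is the number of unknown location and shape parameters.

Let us relate this to earlier work. Finite-sample pointwise coverage is classical in the Gaussian linear model. In nonparametric models, the guarantees known to us are weaker. They are averaged over groups or neighbourhoods [7, 14], carry a localization error [5], or are asymptotic. The closest result for ellipsoids is that of Braun, Berta, Jordan and Bach [3], who obtain asymptotic conditional coverage when the standardized residual is independent of $X$. For jointly elliptical data this independence generally fails. Prediction under known group symmetries is developed in [6, 16]. Here the symmetry group depends on unknown parameters and does not preserve the event $\{X=x\}$.

We borrow several tools. The conditional laws of elliptical vectors are classical [4], and our calibration step is weighted conformal prediction [19]. We treat the unknown parameters by a smooth version of the Berger–Boos method [2], using an independent e-value as a weight [12] and the estimating equations of [11, 20]. The moment computation in our lower bound adapts one from Gaussian multiplicative chaos [13].

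Section 2 describes the framework. Section 3 constructs the region, and an explicit ellipsoid with the same coverage guarantee. Section 4 contains the asymptotic study. Proofs are in Appendices A to C.

## 2 Background and notations

Let $k,\ell\ge1$, $p=k+\ell$ and $\alpha\in(0,1)$. The vectors $V_i=(X_i,R_i)\in\mathbb R^p$ are i.i.d. with law $P$. For $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$, the joint Mahalanobis score is $S_\theta(v)=(v-\mu)^\top\Sigma^{-1}(v-\mu)$. Block inversion gives
$$S_\theta(x,z)=r_\theta(x)+(z-c_\theta(x))^\top(\Sigma/\Sigma^{XX})^{-1}(z-c_\theta(x)),\tag{1}$$
where $\Sigma/\Sigma^{XX}$ is the Schur complement and
$$r_\theta(x)=(x-\mu_X)^\top(\Sigma^{XX})^{-1}(x-\mu_X),\qquad c_\theta(x)=\mu_R+\Sigma^{RX}(\Sigma^{XX})^{-1}(x-\mu_X).$$
The last term of (1) is the population version of the adjusted score of [10].

Let $\mathcal P$ be the set of laws with a density $f=g\circ S_{\theta_0}$, for some $\theta_0$ and some measurable $g\ge0$. We call $x$ *admissible* if $0<\int f(x,z)\,dz<\infty$, which holds for $P_X$-almost every $x$. The conditional law $Q_x$ then has density proportional to $f(x,\cdot)$.

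**Definition 2.1.** A region $\mathcal C_n\subset\mathbb R^\ell$ built from $V_1,\dots,V_n$ is *valid at $x$* if $\mathbb E\,Q_x(\mathcal C_n)\ge1-\alpha$ for every $P\in\mathcal P$ for which $x$ is admissible.

The *oracle ellipsoid* $\mathcal O$ is the smallest set $\{z:S_{\theta_0}(x,z)\le t\}$ of $Q_x$-mass $1-\alpha$. When $g$ is nonincreasing, it has the least volume among all sets of that mass. We measure the error of a region by
$$d(\mathcal C)=Q_x(\mathcal C\,\triangle\,\mathcal O).$$

## 3 The conditional region and its coverage

### 3.1 Known centre and scatter

No observation lies on the fibre $\{X=x\}$. However, an observation with $S_\theta(V_i)>r_\theta(x)$ lies on a level set of $S_\theta$ that crosses the fibre, so it carries information about $Q_x$. The appropriate weight is
$$w(t,r)=(t-r)^{\ell/2-1}\,t^{1-p/2}\,\mathbf 1\{t>r\},$$
which does not involve $g$. For a candidate residual $z$, put $t=S_\theta(x,z)$, $r=r_\theta(x)$, $S_i=S_\theta(V_i)$ and
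$$W^+=w(t,r)+\sum_{S_i\ge t}w(S_i,r),\qquad W^-=\sum_{S_i<t}\min\{w(S_i,r),\sqrt n\,r^{-k/2}\}.$$
Define $\pi_\theta(z)=W^+/(W^++W^-)$, with $0/0=1$. The cap in $W^-$ is active only when $\ell=1$.

**Lemma 3.1.** *Let $P\in\mathcal P$, let $x$ be admissible, and let $R\sim Q_x$ be independent of the sample. The law of $S_{\theta_0}(x,R)$ has density proportional to $w(\cdot,r_{\theta_0}(x))$ with respect to the law of $S_{\theta_0}(V_1)$. With or without the cap, $\mathbb P(\pi_{\theta_0}(R)\le a)\le a$ for all $a\ge0$.*

### 3.2 Unknown centre and scatter

Substituting an estimate for $\theta_0$ would lose the guarantee. Instead we try every $\theta$, at a level that increases when $\theta$ fits the directions of the data poorly. Let $U_\theta(v)$ be the unit vector along $\Sigma^{-1/2}(v-\mu)$, with $U_\theta(\mu)=0$. Set
$$T_n(\theta)=\Big|\frac1n\sum_iU_\theta(V_i)\Big|^2+\Big\|\frac1n\sum_iU_\theta(V_i)U_\theta(V_i)^\top-\frac Ip\Big\|_F^2,\qquad \alpha_n(\theta)=\alpha\,\frac{1+\sqrt n\,T_n(\theta)}{1+2/\sqrt n}.$$
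The region is
$$\mathcal G_\alpha^n(x)=\{z:\ \pi_\theta(z)>\alpha_n(\theta)\text{ for some }\theta\}.\tag{2}$$
It is semi-algebraic in $z$ and the data, hence measurable.

**Theorem 3.2.** *For every $n\ge1$ and every $x$, the region $\mathcal G^n_\alpha(x)$ is valid at $x$.*

### 3.3 An explicit ellipsoid

Formula (2) involves a search over $\theta$. We now give a more conservative region that avoids it. Write $\omega(t)=w(t,1)$ and $\omega_t=\omega\mathbf 1_{[t,\infty)}$, and fix $\beta\in(0,\alpha)$.

Scale $\Sigma$ so that each $a^\top V$ has median $a^\top\mu$ and interquartile range $(a^\top\Sigma a)^{1/2}$. Consider the vectors $a=e_i+e_j$, $i\le j$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], with probability at least $1-\beta$ the empirical distribution functions of all these $a^\top V$ have uniform error at most $\sqrt{\log(p(p+1)/\beta)/(2n)}$. This gives order-statistic intervals for their quartiles. Interval arithmetic and polarization then give intervals for the entries of $\mu$ and $\Sigma$.

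Let $\widehat\theta=(\widehat\mu,\widehat\Sigma)$ consist of the midpoints. Let $\delta_1$ and $\delta_2$ be the Euclidean and Frobenius norms of the two arrays of half-widths, and let $\sigma_*$ be the least eigenvalue of $\widehat\Sigma$. Put
$$\Phi_\pm(t)=\frac{(\sqrt t\pm\delta_1/\sqrt{\sigma_*})_+^2}{1\mp\delta_2/\sigma_*},\qquad I(v)=\left[\frac{\Phi_-(S_{\widehat\theta}(v))}{\Phi_+(r_{\widehat\theta}(x))},\ \frac{\Phi_+(S_{\widehat\theta}(v))}{\Phi_-(r_{\widehat\theta}(x))}\right],$$
$$\widehat t=\inf\Big\{t>1:\ \|\omega_t\|_\infty+\sum_i\sup_{I(V_i)}\omega_t\le(\alpha-\beta)\sum_i\inf_{I(V_i)}\omega\Big\}.\tag{3}$$
Define $\mathcal H_\alpha^n(x)=\{z:\min I(x,z)\le\widehat t\}$. If a quartile interval is infinite, if $\sigma_*\le\delta_2$, or if $\Phi_-(r_{\widehat\theta}(x))=0$, take the whole space instead.

**Proposition 3.3.** *For every $n$ and $x$, the region $\mathcal H_\alpha^n(x)$ is valid at $x$. When bounded, it is an ellipsoid with centre $c_{\widehat\theta}(x)$ and matrix $\widehat\Sigma/\widehat\Sigma^{XX}$.*

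Thus $\mathcal H^n_\alpha$ has the same form as $\mathcal F_\alpha^n$, with a radius calibrated at $x$.

## 4 Asymptotic study

Fix $P\in\mathcal P$ and an admissible $x\ne\mu_X$. We abbreviate $\mathcal G_n=\mathcal G_\alpha^n(x)$ and write $\|\cdot\|_s$ for the $L^s$ norm over the sample.

### 4.1 Convergence to the oracle

**Theorem 4.1.** *The region $\mathcal G_n$ is bounded with probability tending to one, and $d(\mathcal G_n)\to0$ in probability. The same holds for $\mathcal H^n_\alpha(x)$ with $\beta=\alpha/(n+1)$.*

For rates we use two assumptions, both satisfied by Gaussian and Student laws, Cauchy included.

**(H1)** The density $f$ is positive and locally Lipschitz.

**(H2)** The generator $g$ is nonincreasing. The image of $P$ under an affine map $A$ has $\chi^2$-divergence $O(\|A-\mathrm{id}\|^2)$ from $P$ as $A\to\mathrm{id}$.

Let $\tau=S_{\theta_0}(V_1)/r_{\theta_0}(x)$, let $\lambda$ be the value of its density at $1$, and set
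$$N=\mathbb E\,\omega(\tau),\qquad D=\frac{p(p+3)}2-1,\qquad K=\frac\alpha N\sqrt{\frac{\lambda D}2},\qquad \varepsilon_n=\frac{\log n}{\sqrt n}.$$

**Theorem 4.2.** *Assume (H1) and let $1\le s<\infty$. If $\ell\ge2$, then $\|d(\mathcal G_n)\|_s=O(n^{-1/2})$. If $\ell=1$, then*
$$\limsup_n\ \varepsilon_n^{-1}\|d(\mathcal G_n)\|_s\le K,\qquad \|Q_x(\mathcal O\setminus\mathcal G_n)\|_s=O\big(\sqrt{\log n/n}\big).$$
*The volume of $\mathcal G_n\triangle\mathcal O$ is $O_{\mathbb P}(n^{-1/2})$ and $O_{\mathbb P}(\varepsilon_n)$ respectively.*

### 4.2 Comparison with all valid regions

The next bounds hold at each regular $P$. They therefore apply even to a valid method designed for that particular $P$.

**Theorem 4.3.** *Assume (H1), and let $\mathcal C_n$ be valid at $x$ for every $n$. If $\ell\ge2$, then $\liminf_n\sqrt n\,\|d(\mathcal C_n)\|_2>0$. If $\ell=1$ and (H2) holds, then for every $s\ge2$,*
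$$\liminf_n\ \varepsilon_n^{-1}\|d(\mathcal C_n)\|_s\ge K\sqrt{1-1/s}.$$

**Corollary 4.4.** *If $\ell=1$ and (H1) and (H2) hold, then in every $L^s$, $s<\infty$,*
$$\varepsilon_n^{-1}d(\mathcal G_n)\to K,\qquad \varepsilon_n^{-1}\big(Q_x(\mathcal G_n)-(1-\alpha)\big)\to K .$$

**Example.** For a standard Gaussian pair, $D=4$, $\lambda=\frac{x^2}2e^{-x^2/2}$ and $N=\lambda\sqrt{2\pi}/|x|$. Hence $K=\alpha\sqrt{2/\pi}\,e^{x^2/4}$.

**Remark (origin of the logarithm).** For $\ell=1$, the weight has the inverse square-root singularity of Wicksell's problem [9]. If $\theta_0$ is known, the proof of Theorem 4.2 gives the corresponding rate $\sqrt{\log n/n}$. The additional factor has the following heuristic explanation. The data locate $\theta$ at scale $n^{-1/2}$, while the total weight fluctuates in $\theta$ down to scale $n^{-1}$. Between these scales it behaves like a log-correlated field in dimension $D$, and a valid method must allow for its minimum.

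## 5 Perspectives

The dimensions are fixed in Section 4, and the lower bound matches the constant $K$ only as $s\to\infty$. We do not know whether a region as cheap to compute as $\mathcal H^n_\alpha$ can attain $K$. Our guarantees also rely on ellipticity. The union of either region with $\mathcal F^n_\alpha$ keeps conditional validity on $\mathcal P$ and has marginal validity for all exchangeable data, at some cost in volume.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** In polar coordinates on $\mathbb R^p$, the density of $S_{\theta_0}(V_1)$ is proportional to $t^{p/2-1}g(t)$. By (1) and polar coordinates on $\mathbb R^\ell$, that of $S_{n+1}=S_{\theta_0}(x,R)$ is proportional to $(t-r)^{\ell/2-1}g(t)\mathbf 1\{t>r\}$. This proves the first claim.

The joint density of $(S_1,\dots,S_{n+1})$ is thus a symmetric function times $w(t_{n+1},r)$. Given the unordered values, $S_{n+1}$ equals each of them with probability proportional to its weight. Without the cap, $\pi_{\theta_0}(R)$ is the upper tail function of this discrete law evaluated at $S_{n+1}$, so it is at most $a$ with probability at most $a$. The cap can only increase it. ∎

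**Proof of Theorem 3.2.** The directions $U_{\theta_0}(V_i)$ are i.i.d. uniform on the sphere and independent of the scores. Hence $\alpha_n(\theta_0)$ is independent of $\pi_{\theta_0}(R)$, and $\mathbb E\,T_n(\theta_0)=(2-1/p)/n$. By Lemma 3.1,
$$\mathbb P(R\notin\mathcal G^n_\alpha(x))\le\mathbb P\big(\pi_{\theta_0}(R)\le\alpha_n(\theta_0)\big)\le\mathbb E\,\alpha_n(\theta_0)\le\alpha.\qquad∎$$

**Proof of Proposition 3.3.** Suppose that all the intervals are correct and the region is not the whole space. Then $\|\Sigma-\widehat\Sigma\|\le\delta_2$ and $|\mu-\widehat\mu|\le\delta_1$, so $\Phi_-(S_{\widehat\theta})\le S_{\theta_0}\le\Phi_+(S_{\widehat\theta})$. Minimizing over $z$ gives the same bounds for $r$. Thus $S_{\theta_0}(v)/r_{\theta_0}(x)\in I(v)$ for all $v$.

The left side of the inequality in (3) is nonincreasing in $t$. So for $z\notin\mathcal H^n_\alpha(x)$, the uncapped $\pi_{\theta_0}(z)$ is at most $\alpha-\beta$. Lemma 3.1 bounds the miscoverage by $\beta+(\alpha-\beta)$. The shape follows from (1). ∎

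## Appendix B. Upper bounds

### B.1 Preliminaries

The region (2) is equivariant under invertible affine maps $(x,z)\mapsto(A_1x+a_1,\,A_2x+A_3z+a_2)$. We may therefore assume that $f(v)=g(|v|^2)$ and $|x|=1$. Write $Q=Q_x$, and let $P_n$ be the empirical measure. Constants $c,C>0$ do not depend on $n$ or $\theta$, and $n$ is taken large.

Rescaling $\Sigma$ changes neither $\pi_\theta$ nor $\alpha_n(\theta)$. So we write $S_\theta(v)=|Bv-b|^2$ with $B=I+H\succ0$ and $\operatorname{tr}H=0$, and identify $\theta$ with $(b,H)\in\mathbb R^D$. The true parameter is $0$.

On a small ball $\Theta$ around $0$, put $\tau_\theta=S_\theta/r_\theta(x)$. Then $\tau_\theta(v)=|A_\theta v|^2$, where the affine map $A_\theta$ is smooth in $\theta$ and $A_0=\mathrm{id}$. In particular,
$$|\tau_\theta-\tau_{\theta'}|\le C|\theta-\theta'|(1+\tau_\theta),\qquad\theta,\theta'\in\Theta.\tag{4}$$

By Lemma 3.1, the continuous function $\bar F(t)=Q(\tau_0(x,\cdot)\ge t)$ equals $P\omega_t(\tau_0)/N$. We have $\mathcal O=\{z:\tau_0(x,z)\le q\}$, where $q>1$ and $\bar F(q)=\alpha$. Put $\bar\omega=\min(\omega,\sqrt n)$. For $t>1$ with $\|\omega_t\|_\infty\le\sqrt n$, the definition of $\pi_\theta$ gives
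$$\tau_\theta(x,z)\ge t\ \Longrightarrow\ \pi_\theta(z)\le\frac{\|\omega_t\|_\infty/n+P_n\omega_t(\tau_\theta)}{P_n\bar\omega(\tau_\theta)},\tag{5}$$
$$\tau_\theta(x,z)\le t\ \Longrightarrow\ \pi_\theta(z)\ge\frac{P_n\omega_t(\tau_\theta)}{P_n\bar\omega(\tau_\theta)}.\tag{6}$$

We use one standard empirical process bound, which combines [8, Proposition 2.1] with Talagrand's inequality [18]. If a VC-subgraph class of functions $\varphi$ satisfies $|\varphi|\le M$ and $P\varphi^2\le\sigma^2\le M^2$, then
$$\Big\|\sup_\varphi|(P_n-P)\varphi|\Big\|_s\le C\left(\sigma\sqrt{\frac{\log(2M/\sigma)}n}+\frac{M\log(2M/\sigma)}n\right),\tag{7}$$
where $C$ depends only on $s$ and the VC index. Each class below lies in a fixed semi-algebraic family, with the truncation levels counted as parameters. Their indices are therefore bounded uniformly in $n$ [17].

Let $m(\theta)=(PU_\theta,\ PU_\theta U_\theta^\top-I/p)$, and let $m_n$ be its empirical version, so that $T_n=|m_n|^2$.

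**Lemma B.1.** *For each $\epsilon>0$, $\inf_{|\theta|\ge\epsilon}|m(\theta)|>0$. Under (H1), $|m(\theta)|\ge c\min(|\theta|,1)$.*

*Proof.* The map $m$ extends to all $(b,B)\ne0$ with $B\succeq0$. It is homogeneous of degree zero, and it is continuous because $BV\ne b$ almost surely. By compactness, it suffices to show that it vanishes only when $b=0$ and $B$ is scalar.

Suppose that $m=0$. Let $y_\pm=BV\pm b$ and $u_\pm=y_\pm/|y_\pm|$. The symmetry $V\mapsto-V$ gives $\mathbb Eu_+=-\mathbb Eu_-=0$, so
$$0=\mathbb E\langle2b,u_+-u_-\rangle=\mathbb E\big[(|y_+|+|y_-|)(1-\langle u_+,u_-\rangle)\big].$$
Hence $u_+=u_-$ almost surely. If $b\ne0$, this makes $u_-$ parallel to $b$, contradicting $\mathbb Eu_-u_-^\top=I/p$. So $b=0$. If $e$ is a top unit eigenvector of $B$, then $\langle e,u_-\rangle^2\ge\langle e,V\rangle^2/|V|^2$, strictly almost surely unless $B$ is scalar. Both sides have mean $1/p$, so $B$ is scalar.

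For the second claim, put $u=v/|v|$. The differential of $\theta\mapsto U_\theta(v)$ at $0$ is $(I-uu^\top)(Hu-b/|v|)$. The difference quotients are bounded by $C(1+1/|v|)$, which is integrable under (H1) since $p\ge2$. The differential of $m$ at $0$ is therefore
$$(b,H)\mapsto\Big(-(1-1/p)\,\mathbb E|V|^{-1}\,b,\ \frac{2H}{p+2}\Big),$$
which is injective. ∎

**Lemma B.2.** *Assume (H1), and let $h_\theta$ be the density of $\tau_\theta(V)$. On compact subsets of $(0,\infty)$, $|h_\theta(t)-h_0(t')|\le C(|\theta|+|t-t'|)$. Moreover, uniformly in $t\in[1,q+1]$,*
$$P\omega_t(\tau_\theta)=N\bar F(t)+O(|\theta|),\qquad P\bar\omega(\tau_\theta)=N+O(|\theta|+n^{-1/2}).$$

*Proof.* The first claim follows from
$$h_\theta(t)=\tfrac12t^{p/2-1}|\det A_\theta|^{-1}\int_{\mathbb S^{p-1}}f(A_\theta^{-1}(\sqrt t\,y))\,dy.$$
Let $\chi$ be smooth, equal to $0$ below $q+1$ and to $1$ above $q+2$. Write $\omega_t=\omega\chi+\omega_t(1-\chi)$. The derivative of $\omega\chi$ at $y$ is $O(1/(1+y))$, so (4) handles the first term. The second is integrable and supported in $[1,q+2]$, so the density bound handles it. Finally, $\omega-\bar\omega$ is supported in $[1,1+1/n]$ and has integral $O(n^{-1/2})$. ∎

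### B.2 Proof of Theorem 4.1

Call $\theta$ *active* if $\alpha_n(\theta)<1$. Only active parameters contribute to (2), and they satisfy $T_n(\theta)\le3/(\alpha\sqrt n)$. By (7) and Lemma B.1, they tend to $0$ uniformly, in probability.

Fix $t'>t>1$ with $\bar F(t)<\alpha$. Choose $M$ such that $P\omega_t(\tau_0)<\alpha P\min(\omega(\tau_0),M)$. The functions $\omega_t$ and $\min(\omega,M)$ are bounded and almost everywhere continuous. Their means at $\tau_\theta$ are thus continuous at $\theta=0$, and their empirical means converge uniformly by (7). Since $\alpha_n\ge\alpha(1-2/\sqrt n)$, (4) and (5) show that $\mathcal G_n\subset\{\tau_0(x,\cdot)\le t'\}$ with probability tending to one.

Now fix $t>1$ with $\bar F(t)>\alpha$. We have $\alpha_n(0)\to\alpha$ in probability. By (6) at $\theta=0$ and the law of large numbers, $\mathcal G_n\supset\{\tau_0(x,\cdot)\le t\}$ with probability tending to one. Continuity of $\bar F$ gives the claim for $\mathcal G_n$.

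For $\mathcal H_\alpha^n$, note that the distribution function of $a^\top V$ is strictly increasing on its support, which is an interval. So the quartile intervals shrink to points. For each $\epsilon>0$, with probability tending to one, every $I(v)$ contains $\tau_0(v)$ and has length at most $\epsilon(1+\tau_0(v))$. Apply the law of large numbers and let $\epsilon\to0$. The two sums in (3), divided by $n$, tend to $N\bar F(t)$ and $N$. Thus $\widehat t$ is bounded in probability and $\bar F(\widehat t)\to\alpha$, which gives the claim. ∎

### B.3 Proof of Theorem 4.2

Put $t_0=(1+q)/2$ and
$$\zeta_n=n^{-1/2}+\sqrt n\sup_\theta|m_n-m|^2+\sup_{\theta\in\Theta,\,t\ge t_0}|(P_n-P)\omega_t(\tau_\theta)|,$$
$$\xi_n(\theta)=(P-P_n)\bar\omega(\tau_\theta),\qquad\Xi_n=\sup_\Theta|\xi_n|.$$
By (7), $\|\zeta_n\|_s=O(n^{-1/2})$. If $\ell\ge2$, then $\omega\le1$ and $\|\Xi_n\|_s=O(n^{-1/2})$. If $\ell=1$, then $P\bar\omega(\tau_\theta)^2\le C\log n$. In that case (7) gives $\|\Xi_n\|_s=O(\varepsilon_n)$, and Bernstein's inequality gives $\|\xi_n(0)\|_s=O(\sqrt{\log n/n})$.

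These bounds hold for every $s$. Hence the event $\{\zeta_n+\Xi_n\le n^{-1/4}\}$ fails with probability smaller than any power of $1/n$, and we may work on it.

*Step 1: the inner error.* Since $\alpha_n(0)\le\alpha+\zeta_n$, (6) shows that $\mathcal G_n$ contains $\{\tau_0(x,\cdot)\le t\}$ whenever $t\ge t_0$ and $\bar F(t)\ge\alpha+C(\zeta_n+|\xi_n(0)|)$. Therefore
$$Q(\mathcal O\setminus\mathcal G_n)\le C(\zeta_n+|\xi_n(0)|).\tag{8}$$

*Step 2: the outer error.* From $|m_n|^2\ge|m|^2/2-|m_n-m|^2$ and Lemma B.1,
$$\alpha_n(\theta)\ge\alpha+c\sqrt n\min(|\theta|,1)^2-2\zeta_n.$$
In particular, active parameters satisfy $|\theta|\le Cn^{-1/4}$. Let $z\in\mathcal G_n\setminus\mathcal O$, and take $\theta$ with $\pi_\theta(z)>\alpha_n(\theta)$. Put $t=\min(\tau_0(x,z),q+1)$. By (4), $\tau_\theta(x,z)\ge t-C|\theta|\ge t_0$. Since $\bar F$ is Lipschitz on $[t_0,q+1]$, (5) and Lemma B.2 give
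$$\bar F(t)+C|\theta|+C\zeta_n\ge\big(\alpha+c\sqrt n|\theta|^2-2\zeta_n\big)\big(1-C|\theta|-Cn^{-1/2}-\xi_n(\theta)_+/N\big).$$
The last factor lies in $[1/2,1]$. Using $C|\theta|\le\frac c4\sqrt n|\theta|^2+C'n^{-1/2}$, we obtain, for some $c_1>0$,
$$\alpha-\bar F(t)\le\frac\alpha NM_n+C\zeta_n,\qquad M_n=\sup_{\theta\in\Theta}\big(\xi_n(\theta)-c_1\sqrt n|\theta|^2\big)_+.$$
The right side is $o(1)$, so $t<q+1$. Hence $\mathcal G_n\subset\{\tau_0(x,\cdot)\le q+1\}$ and
$$Q(\mathcal G_n\setminus\mathcal O)\le\frac\alpha NM_n+C\zeta_n.\tag{9}$$
As $M_n\le\Xi_n$, (8) and (9) give the stated orders. The volume bounds follow because the density of $Q$ is bounded below on bounded sets. It remains to show, for $\ell=1$, that $\|M_n\|_s\le(\sqrt{\lambda D/2}+o(1))\varepsilon_n$.

*Step 3: negligible terms.* Parameters with $|\theta|>\varepsilon_n$ contribute to $M_n$ at most
$$(\Xi_n-c_1\varepsilon_n\log n)_+\le\frac{\Xi_n^2}{c_1\varepsilon_n\log n},$$
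which is $o(\varepsilon_n)$ in $L^s$. For $|\theta|\le\varepsilon_n$, write $\bar\omega=\omega^{(1)}+\omega^{(2)}$ with $\omega^{(1)}=\min(\omega,\varepsilon_n^{-1/2})$.

Put $u=\tau_0-1$. By (4), $|\omega^{(1)}(\tau_\theta)-\omega^{(1)}(\tau_0)|$ vanishes for $u<-C\varepsilon_n$ and is at most $\varepsilon_n^{-1/2}$ for $|u|\le C\varepsilon_n$. For larger $u$, it is at most $C\varepsilon_n(1+u^{-3/2})$. Its second moment is therefore bounded. By (7), and Bernstein's inequality at $\theta=0$, the part $\omega^{(1)}$ contributes $O(\sqrt{\log n/n})$ in $L^s$.

*Step 4: the main term.* The function $\omega^{(2)}$ vanishes outside $(1,1+\varepsilon_n]$ and is nonincreasing there. Take a $1/n$-net $\theta_1,\dots,\theta_J$ of $\{|\theta|\le\varepsilon_n\}$, with $J=n^{D/2+o(1)}$. If $|\theta-\theta_j|\le1/n$, then (4) gives
$$\omega^{(2)}(\tau_\theta)\ge\varphi_j:=\omega^{(2)}(\tau_{\theta_j}+C/n)\,\mathbf 1\{\tau_{\theta_j}>1+C/n\}.$$
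The densities involved equal $\lambda+O(\varepsilon_n)$ on $(1,1+\varepsilon_n]$. Since $\omega^{(2)}(1+u)\le\min(u^{-1/2},\sqrt n)$, it follows that
$$P\omega^{(2)}(\tau_\theta)-P\varphi_j=O(n^{-1/2}),\qquad P\varphi_j^2\le v_n:=(\lambda/2+o(1))\log n.$$
As $\varphi_j\ge0$, the inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives $\mathbb P((P-P_n)\varphi_j>y)\le e^{-ny^2/(2v_n)}$. A union bound yields
$$\Big\|\max_j\big((P-P_n)\varphi_j\big)_+\Big\|_s\le\sqrt{\frac{2v_n\log J}n}+C\sqrt{\frac{v_n}n}=\Big(\sqrt{\lambda D/2}+o(1)\Big)\varepsilon_n.\qquad∎$$

## Appendix C. Lower bounds

### C.1 Removing mass from a shell

Take $\phi:\mathbb R\to[0,1/2]$, and put $\phi_\theta=\phi\circ\tau_\theta$ and $f_\theta=|\det A_\theta|\,g\circ\tau_\theta$. Let $P_\theta\in\mathcal P$ have density
$$f_\theta\,(1-\phi_\theta)/(1-P\phi_0).$$
Let $Q^\theta$ be the conditional law at $x$ under $f_\theta$. The law of $\tau_\theta(x,\cdot)$ under $Q^\theta$ does not depend on $\theta$. So the conditional law under $P_\theta$ has density $(1-\phi_\theta)/(1-\eta)$ with respect to $Q^\theta$, where
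$$\eta=N^{-1}P[(\omega\phi)(\tau_0)].$$
Suppose that $\phi_\theta(x,\cdot)$ vanishes outside $\mathcal O$. Validity under $P_\theta$ gives
$$\alpha(1-\eta)\ge\mathbb E_\theta\,Q^\theta(\mathcal O^c\setminus\mathcal C_n)\ge\alpha-\mathbb E_\theta\,d(\mathcal C_n)-\mathrm{TV}(Q^\theta,Q),$$
where $d$ still refers to $P$. For a prior $\nu$, put
$$L_\theta=\frac{dP_\theta}{dP},\qquad\mathbf L_\theta=\prod_{i\le n}L_\theta(V_i),\qquad Z=\int\mathbf L_\theta\,d\nu(\theta).$$
Averaging over $\theta$, we get
$$\mathbb E[Z\,d(\mathcal C_n)]\ge\alpha\eta-\int\mathrm{TV}(Q^\theta,Q)\,d\nu(\theta).\tag{10}$$

For $\ell\ge2$, take $\nu=\delta_0$ and $\phi=\mathbf 1_{(1,q)}/(2\sqrt n)$. Then $\eta=(1-\alpha)/(2\sqrt n)$ and $\mathbb EZ^2=(1+O(1/n))^n=O(1)$. Cauchy–Schwarz proves the first part of Theorem 4.3.

### C.2 The scalar case

Let $\ell=1$ and $\gamma>0$, and set
$$\rho=\frac1{\sqrt n\log n},\qquad u_1=\frac\rho{\log n},\qquad u_0=\frac{\log n}n,\qquad\phi(1+u)=\frac{\gamma}{\sqrt{\lambda nu}}\,\mathbf 1\{u_0\le u\le u_1\}.$$
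Let $\nu$ be uniform on $\{|\theta|\le\rho\}$. All parameters below lie in this ball, and all estimates are uniform over it.

The function $\phi_\theta(x,\cdot)$ vanishes outside $\mathcal O$ for large $n$. The law $Q^\theta$ is obtained from $Q$ by a translation and a dilation of size $O(\rho)$. By (H2), $Q$ has a bounded symmetric unimodal density, so $\mathrm{TV}(Q^\theta,Q)=O(\rho)$. Since $\log(u_1/u_0)\sim\frac12\log n$, Lemma B.2 turns (10) into
$$\mathbb E[Z\,d(\mathcal C_n)]\ge\Big(\frac{\alpha\gamma\sqrt\lambda}{2N}+o(1)\Big)\varepsilon_n=\Big(\frac{\gamma K}{\sqrt{2D}}+o(1)\Big)\varepsilon_n.\tag{11}$$
The same lemma gives $P\phi_\theta=O(\sqrt{u_1/n})$, $nP\phi_\theta^3=o(1)$ and, for $u_0\le\Delta\le u_1$,
$$nP\big[\phi_\theta^2\mathbf 1\{\tau_\theta\ge1+\Delta\}\big]=\gamma^2\log(u_1/\Delta)+o(1).\tag{12}$$

**Lemma C.1.** *With $\delta=|\theta-\theta'|>0$,*
$$nP[\phi_\theta\phi_{\theta'}]\le\gamma^2\log_+(u_1/\delta)+C\min(1,u_1/\delta)^{1/4}.$$

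*Proof.* Put $u=\tau_\theta(V)-1$ and $u'=\tau_{\theta'}(V)-1$. We first show that, for $0<u\le u_1$ and $t>0$,
$$\mathbb P(|u'-u|\le t\mid u)\le C(t/\delta)^{1/4}.\tag{13}$$
Given $u$, write $A_\theta V=\sqrt{1+u}\,y$. The direction $y$ has a bounded density on the sphere, and $u'-u$ is a polynomial of degree at most two in $y$. With $\theta'-\theta=(b,H)$ and $e=(x,0)$, differentiating $\tau_\theta$ at $0$ shows that this polynomial is
$$2(y^\top Hy-b^\top y)-2(e^\top He-b^\top e)+O(\rho\delta).$$
Since $\operatorname{tr}H=0$, the leading part vanishes on the sphere only when $(b,H)=0$. So the maximum modulus of the polynomial on the sphere is at least $c\delta$.

On each great circle through a maximizer, it is a trigonometric polynomial of degree at most two. Factoring it into at most four linear factors in $e^{i\vartheta}$ shows that its modulus is at most $t$ on a set of length at most $C(t/\delta)^{1/4}$. Integrating over these circles proves (13).

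Split $\{u'\ge u\}$ into the ranges $2^ju\le u'<2^{j+1}u$. Then (13) gives
$$\mathbb E[(u')^{-1/2}\mathbf 1\{u'\ge u\}\mid u]\le Cu^{-1/2}(u/\delta)^{1/4}.$$
By this bound and its symmetric version, the event $\{\min(u,u')\le\delta\}$ contributes to $nP[\phi_\theta\phi_{\theta'}]$ at most
$$C\int_0^{\min(\delta,u_1)}(u/\delta)^{1/4}\,\frac{du}u\le C\min(1,u_1/\delta)^{1/4}.$$
The complementary event contributes only if $\delta<u_1$. There we apply Cauchy–Schwarz and (12). ∎

**Lemma C.2.** *If $0<\kappa\le1$ and $(1+\kappa)\gamma^2<2D$, then $Z\to1$ in $L^{1+\kappa}$.*

*Proof.* Since $\mathbb EZ=1$ and $L^{1+\kappa}$ is uniformly convex, it suffices to show that $\mathbb EZ^{1+\kappa}\le1+o(1)$. As $\mathbb EZ^{1+\kappa}=\int\mathbb E[\mathbf L_\theta Z^\kappa]\,d\nu(\theta)$, we fix $\theta$ and bound $\mathbb E[\mathbf L_\theta Z^\kappa]$.

Write $L_\theta=1-\phi_\theta+a_\theta$, where
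$$a_\theta=(1-\phi_\theta)\,\frac{f_\theta/f-1+P\phi_0}{1-P\phi_0}.$$
By (H2), $Pa_\theta^2=O(\rho^2)$. By (H1), $a_\theta=O(\rho)$ on bounded sets. Since $PL_\theta=1$, Cauchy–Schwarz and (12) give
$$n\big(P[L_\theta L_{\theta'}]-1\big)=nP[\phi_\theta\phi_{\theta'}]+o(1).\tag{14}$$

Split the integral defining $Z$ according to $\delta=|\theta'-\theta|$, as $Z=Z_{\rm far}+\sum_\Delta Z_\Delta$. The term $Z_{\rm far}$ corresponds to $\delta>u_1$. The index $\Delta$ runs over the numbers $2^{-j}u_1\ge u_0$, and $Z_\Delta$ corresponds to $\Delta/2<\delta\le\Delta$. For the smallest $\Delta$ we include all $\delta\le\Delta$. By subadditivity, $Z^\kappa\le Z_{\rm far}^\kappa+\sum_\Delta Z_\Delta^\kappa$.

*The far term.* Jensen's inequality, (14) and Lemma C.1 give
$$\mathbb E[\mathbf L_\theta Z_{\rm far}^\kappa]\le\Big(\int_{\delta>u_1}e^{C(u_1/\delta)^{1/4}+o(1)}\,d\nu(\theta')\Big)^\kappa\le1+o(1),$$
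because $u_1/\rho\to0$.

*The near terms.* Fix $\Delta$ and put
$$\Gamma=\gamma^2\log(u_1/\Delta),\qquad\psi=\phi_\theta\mathbf 1\{\tau_\theta\ge1+\Delta\},\qquad W=\exp\big(-n(P_n-P)\psi\big).$$
For $\theta'$ in the range defining $Z_\Delta$, we have
$$nP\psi^2=nP[\phi_\theta\psi]=\Gamma+o(1),\qquad nP[\phi_\theta\phi_{\theta'}]\le\Gamma+C,\qquad nP[\phi_{\theta'}\psi]\ge\Gamma-C.\tag{15}$$
The first relation is (12). The second is Lemma C.1, or Cauchy–Schwarz for the smallest $\Delta$. For the third, (4) shows that $\phi_{\theta'}\ge(1-C\Delta/u)\phi_\theta$ whenever $u=\tau_\theta-1\in[(C+1)\Delta,u_1/2]$, and we integrate over this range. If the range is empty, then $\Gamma=O(1)$.

Let $L$ denote either $L_\theta$ or $L_\theta L_{\theta'}$, and let $|t|\le1$. Using $\log y\le y-1$ and expanding the exponential,
$$\begin{aligned}\log\mathbb E\Big[W^t\prod_iL(V_i)\Big]&\le n\big(P[Le^{-t\psi}]-1+tP\psi\big)\\&=nP[L-1]-t\,nP[(L-1)\psi]+\tfrac{t^2}2nP\psi^2+o(1).\end{aligned}$$
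On the support of $\psi$, $L-1$ equals $-\phi_\theta$ or $-\phi_\theta-\phi_{\theta'}$ respectively, up to $O(\rho+\phi_\theta\phi_{\theta'})$. All the error terms are therefore $O(n\rho P\phi_\theta+nP\phi_\theta^3+nP\phi_{\theta'}^3)=o(1)$. Take $t=\kappa$ in the first case and $t=\kappa-1\le0$ in the second. By (14) and (15),
$$\mathbb E[\mathbf L_\theta W^\kappa]\le Ce^{(\kappa+\kappa^2/2)\Gamma},\qquad\mathbb E[\mathbf L_\theta\mathbf L_{\theta'}W^{\kappa-1}]\le Ce^{(1-2(1-\kappa)+(1-\kappa)^2/2)\Gamma}.$$
The range defining $Z_\Delta$ has $\nu$-mass at most $(\Delta/\rho)^D$. Hölder's inequality now gives
$$\begin{aligned}\mathbb E[\mathbf L_\theta Z_\Delta^\kappa]&\le\mathbb E[\mathbf L_\theta Z_\Delta W^{\kappa-1}]^\kappa\ \mathbb E[\mathbf L_\theta W^\kappa]^{1-\kappa}\\&\le C(\Delta/\rho)^{D\kappa}e^{\kappa(1+\kappa)\Gamma/2}=C(u_1/\rho)^{D\kappa}(\Delta/u_1)^{\kappa(D-(1+\kappa)\gamma^2/2)}.\end{aligned}$$
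The last exponent is positive, so the sum over $\Delta$ is $O((u_1/\rho)^{D\kappa})=o(1)$. ∎

**End of the proof of Theorem 4.3.** Let $1+\kappa=s/(s-1)$ and $\gamma^2<2D(1-1/s)$. By Hölder's inequality and Lemma C.2, $\mathbb E[Z\,d(\mathcal C_n)]\le(1+o(1))\|d(\mathcal C_n)\|_s$. Combine this with (11), and let $\gamma^2$ increase to $2D(1-1/s)$. ∎

**Proof of Corollary 4.4.** Put $Y_n=d(\mathcal G_n)/\varepsilon_n$. By Theorem 4.2, $\limsup\|Y_n\|_s\le K$ for every $s$. Given $\gamma^2<2D$, Lemma C.2 applies with a small $\kappa$, so $\mathbb E[(Z-1)Y_n]\to0$. Theorem 3.2 and (11) then give $\liminf\mathbb EY_n\ge\gamma K/\sqrt{2D}$.

Letting $\gamma^2$ increase to $2D$, we get $\mathbb EY_n\to K$ and $\mathbb EY_n^2\to K^2$. Hence $Y_n\to K$ in $L^2$, and in every $L^s$ by the moment bounds. The second limit follows from
$$Q(\mathcal G_n)-(1-\alpha)=d(\mathcal G_n)-2Q(\mathcal O\setminus\mathcal G_n)$$
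and Theorem 4.2. ∎
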